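# A Dichotomy for Bilinear Envelopes under Linking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set

$$\mathcal H(P)=\operatorname{conv}\{(\mathbf x,z)\mid \mathbf x\in P,\ z=x_1x_2\},$$

where the polytope $P\subset\mathbb R^n$ is given by arbitrary variable bounds and by linear inequalities of prescribed types. For every fixed set of types, we decide whether $\mathcal H(P)$ always has an exact semidefinite formulation of polynomial size. It does if and only if each type involves two variables, the types have finitely many boundary lines, and these lines either all have slope $\pm1$ or all pass through one point of the diagonal. Dominance, $x_i\le x_j$, is the basic example. In these cases, perspective functions give a second-order cone formulation. In all other cases, some hulls require size $2^{n^{\Omega(1)}}$. For finite sets of rational types, the same condition separates polynomial-time minimization of $x_1x_2+\mathbf c^\top\mathbf x$ from NP-hardness. We also classify the subgraph-closed sparsity patterns, and show that with an unbounded number of products, a single chain of dominance constraints makes minimization strongly NP-hard.

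**Keywords** Bilinear Programming · Convex Hull · Dominance Constraints · Perspective Function · Extension Complexity

## 1 Introduction

Global solvers relax a product $z=xy$ by convexifying its graph. On a box, the result is described by the four McCormick inequalities [21, 1]. Hijazi [16] showed that the dominance constraint $x\le y$ adds one second-order cone inequality, obtained from a perspective function, and proposed treating other linear constraints in the same way. In most models, however, the two factors are linked through many further variables. The strongest relaxation of the product is then the set $\mathcal H(P)$ above, and the question becomes: *which linear constraints can be absorbed into the hull of a product at polynomial cost?*

*Related Work.* The planar case is well understood, for triangles [18, 2], convex polygons [19] and nonconvex polygons [15]. Müller, Serrano and Gleixner [22] apply such results to planar projections of the feasible set, which discards the interaction between $z$ and the other variables. In any dimension, Santana and Dey [25] prove that the hull of one quadratic equation over a polytope is second-order cone representable, by a construction of exponential size. Optimization over $\mathcal H(P)$ is NP-hard for general $P$ [24, 20]. Recent polynomial results concern sparse problems on boxes [11, 10] and two-stage block structures [9]. We know of no earlier classification by type of constraint.

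We give such a classification, in the spirit of Schaefer's theorem [26]. A *template* is a real inequality $a_1u_1+\dots+a_ku_k\le b$ with $k\ge2$ and all $a_i\ne0$. Let $\Gamma$ be any set of templates, finite or not. A *$\Gamma$-polytope* is defined by finite bounds on all variables, possibly equal, and by finitely many templates of $\Gamma$, each applied to distinct variables.

The boundary of a two-variable template is the graph of the affine bijection $g(u)=(b-a_1u)/a_2$. Let $\mathcal G$ be the set of these maps. Call $\Gamma$ **tame** if

1. every template has two variables,
2. $\mathcal G$ is finite, and
3. the maps in $\mathcal G$ all have slope $\pm1$, or they have a common fixed point.

Theorem 1 shows that tame sets admit polynomial-size second-order cone formulations, and that no other set admits polynomial-size semidefinite formulations. The lower bound needs no complexity assumption. Table 1 gives examples. In its fourth row, each template is tame by itself.

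**Table 1** Worst-case size of an exact formulation of $\mathcal H(P)$

| Templates | Size |
|---|---|
| $u\le v$ | polynomial |
| $u\le v+1$ and $u+v\le 1$ | polynomial |
| $u\le 2v$ and $u\le 3v$ | polynomial |
| $u\le 2v$ and $u\le v+1$ | $2^{n^{\Omega(1)}}$ |
| $u\le v+d$, for all $d\in\mathbb Z$ | $2^{n^{\Omega(1)}}$ |
| $u\le av$, for all $a>0$ | $2^{n^{\Omega(1)}}$ |
| any one template with three or more variables | $2^{n^{\Omega(1)}}$ |

Theorem 2 gives the corresponding classification when the sparsity pattern is restricted and the coefficients are free. Section 3 treats running times.

The upper bound uses three known ideas: the chambers of a polytope projection [6], propagation along paths and loops of two-variable systems [3], and the scarcity of values generated by finitely many homogeneous constraints [7].

The lower bound builds on the repeated folding of Ben-Tal and Nemirovski [5], on the large shadows of Klee–Minty cubes [14], and on Disser and Skutella's comparison of two perturbed counters [12]. Its new ingredient is a fold made of dominance constraints. Since $xy$ is unchanged when its factors are exchanged, a single product can enforce a long sequence of such folds.

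## 2 The Convex Hull under Linking Constraints

### 2.1 Background on perspectives and lifts

A *second-order cone lift of size $N$* of a convex set represents it as an affine image of an affine section of a product of $N$ cones, each a half-line or a three-dimensional second-order cone. A *semidefinite lift of size $N$* uses the cone of $N\times N$ positive semidefinite matrices instead. A lift of the first kind gives one of the second kind of size at most $2N$. Affine sections and affine images of a set inherit its lifts.

The convex hull of a finite union of nonempty compact convex sets is obtained by taking the perspective of each description and adding the scaled copies, with weights summing to one [4, 8].

We use the following theorem of Lee, Raghavendra and Steurer.

**Lemma 1** [17] *Every semidefinite lift of $\mathrm{COR}_\nu=\operatorname{conv}\{\mathbf b\mathbf b^\top\mid \mathbf b\in\{0,1\}^\nu\}$ has size $2^{\Omega(\nu^{2/13})}$.*

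### 2.2 Notations

The polytope $P\subset\mathbb R^n$ is nonempty and has $m$ defining inequalities, bounds included. Its *constraint graph* joins two variables when they occur in a common inequality. The nonlinear terms involve the first $s$ variables, and $\pi:\mathbb R^n\to\mathbb R^s$ is the projection onto them. For one product, $s=2$. The graph of a map $q$ over a set $D$ is written $\operatorname{gr}_Dq$. A *word* is a composition of maps from $\mathcal G$ and their inverses.

Let $\mathcal F$ be a finite family of affine functions. A point $\eta$ *conforms* to $\xi$ if, for every $f\in\mathcal F$,

$$f(\xi)\ge0\Rightarrow f(\eta)\ge0\qquad\text{and}\qquad f(\xi)\le0\Rightarrow f(\eta)\le0 .$$

The points conforming to $\xi$ form a closed polyhedron $C(\xi)$, called the *cell* of $\xi$. It contains $\xi$ in its relative interior. For fixed $s$, there are $O(|\mathcal F|^s)$ cells in $\mathbb R^s$.

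A family $\mathcal F$ on $\mathbb R^s$ is *adapted* to $P$ if for every $\mathbf x\in P$ there is an affine map $\psi:\mathbb R^s\to\mathbb R^n$ with

$$\pi\circ\psi=\mathrm{id},\qquad \psi(\pi\mathbf x)=\mathbf x,\qquad \psi\big(C(\pi\mathbf x)\big)\subseteq P. \tag{1}$$

In that case, the cells in $\mathcal C=\{C(\pi\mathbf x)\mid\mathbf x\in P\}$ are polytopes contained in $\pi(P)$.

### 2.3 The Perspective Formulation

On a cell of an adapted family, convexification can be carried out in $\mathbb R^s$.

**Lemma 2** *Let $\mathcal F$ be adapted to $P$, and let $q:\mathbb R^s\to\mathbb R^k$ be any map. Then*

$$\operatorname{conv}\{(\mathbf x,q(\pi\mathbf x))\mid\mathbf x\in P\}=\operatorname{conv}\bigcup_{C\in\mathcal C}K_C,$$

*where $K_C=\{(\mathbf x,\mathbf z)\mid\mathbf x\in P,\ (\pi\mathbf x,\mathbf z)\in\operatorname{conv}\operatorname{gr}_Cq\}$.*

*Proof* Each point $(\mathbf x,q(\pi\mathbf x))$ belongs to $K_{C(\pi\mathbf x)}$, which gives one inclusion.

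Conversely, let $(\mathbf x,\mathbf z)\in K_C$, and write $(\pi\mathbf x,\mathbf z)=\sum_i\mu_i(\xi^i,q(\xi^i))$ as a convex combination with $\mu_i>0$ and $\xi^i\in C$. No $f\in\mathcal F$ takes both positive and negative values on $C$. Hence $f(\pi\mathbf x)=\sum_i\mu_if(\xi^i)$ shows that every $\xi^i$ conforms to $\pi\mathbf x$. With $\psi$ as in (1), the points $\psi(\xi^i)$ lie in $P$, and

$$(\mathbf x,\mathbf z)=\sum_i\mu_i\big(\psi(\xi^i),\,q(\pi\psi(\xi^i))\big).\qquad\square$$

**Corollary 1** *If $s=2$ and $\mathcal F$ is adapted to $P$, then $\mathcal H(P)$ has a second-order cone lift of size $O(m|\mathcal F|^2)$.*

*Proof* Let $E(C)$ be the set of edges $e=[a^e,a^e+d^e]$ of $C$. A cell of dimension zero or one counts as its own edge.

The function $\xi_1\xi_2$ is affine on horizontal lines, so its hull over $C$ is generated by its graphs over these edges. On an edge, it is an affine function of $(t,t^2)$ with $t\in[0,1]$. The hull of this arc is $\{(t,w)\mid t^2\le w\le t\}$.

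Taking perspectives in Lemma 2, we find that $\mathcal H(P)$ is the projection of

$$
\begin{aligned}
&\mathbf x=\sum_{C}\mathbf x^C,\qquad \sum_{C,e}\mu_{Ce}=1,\\
&z=\sum_{C,e}\big(a^e_1a^e_2\,\mu_{Ce}+(a^e_1d^e_2+a^e_2d^e_1)\,t_{Ce}+d^e_1d^e_2\,w_{Ce}\big),\\
&\mathbf x^C\in\Big(\sum_{e}\mu_{Ce}\Big)P,\qquad \pi\mathbf x^C=\sum_{e}(\mu_{Ce}a^e+t_{Ce}d^e)&&(C\in\mathcal C),\\
&t_{Ce}^2\le\mu_{Ce}w_{Ce},\qquad 0\le w_{Ce}\le t_{Ce}\le\mu_{Ce}&&(C\in\mathcal C,\ e\in E(C)).
\end{aligned}
$$

A planar arrangement has $O(|\mathcal F|^2)$ pairs $(C,e)$, and each scaled copy of $P$ uses $m$ inequalities. $\square$

We next construct small adapted families.

**Lemma 3** *Fix $s$ and a tame set $\Gamma$. Every $\Gamma$-polytope has an adapted family of size polynomial in $n$.*

*Proof* Let $\mathcal G_n$ be the set of maps given by words of length at most $n$, including the identity.

If all slopes are $\pm1$, such a map has the form $u\mapsto\pm u+\sum_{g\in\mathcal G}k_g\,g(0)$, with integers $|k_g|\le n$. If there is a common fixed point, the map is determined by its slope $\prod_g a_g^{k_g}$, where $a_g$ is the slope of $g$. In both cases,

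$$|\mathcal G_n|\le2(2n+1)^{|\mathcal G|}.$$

Let $B$ consist of the $2n$ bounds and the fixed points of the non-identity maps in $\mathcal G_n$. Let $\Phi$ consist of the functions $\xi\mapsto g(\xi_i)$ and the constants $g(\beta)$, for $g\in\mathcal G_n$, $i\le s$ and $\beta\in B$. The family

$$\mathcal F=\{\phi-g\circ\phi'\mid\phi,\phi'\in\Phi,\ g\in\mathcal G\cup\{\mathrm{id}\}\}$$

has polynomial size. We show that it is adapted.

Let $\mathbf v$ be a vertex of the fiber $P\cap\pi^{-1}(\xi)$. Form the multigraph of the two-variable constraints that are tight at $\mathbf v$. We claim that each component contains an index $i$ with $i\le s$ or $v_i\in B$.

Suppose that a component has no index $i\le s$ and no variable at a bound. Since $\mathbf v$ is a vertex, the tight equations of this component have a unique solution. The equations of a spanning tree leave a line of solutions, so some other edge excludes part of that line. Composing the maps around the fundamental cycle of this edge gives a non-identity element of $\mathcal G_n$. It fixes $v_i$ for an index $i$ on the cycle, which proves the claim.

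Following paths within components, we can write $v_j=\phi_j(\xi)$ with $\phi_j\in\Phi$ for every $j$. For $j\le s$, take $\phi_j$ to be the $j$th coordinate. Put $\psi_{\mathbf v}=(\phi_1,\dots,\phi_n)$.

The slack of any inequality of $P$, composed with $\psi_{\mathbf v}$, is a scalar multiple of a member of $\mathcal F$. It is nonnegative at $\xi$, and therefore on $C(\xi)$. Thus $\psi_{\mathbf v}$ satisfies (1) for $\mathbf v$. Any point of the fiber is a convex combination of its vertices, and the same combination of the maps $\psi_{\mathbf v}$ satisfies (1) for that point. $\square$

**Lemma 4** *If the constraint graph of $P$ has no path with more than $k$ vertices, then $P$ has an adapted family of size at most $m^{2^k}$.*

*Proof* We use a linear cylindrical decomposition. Take a depth-first search forest on the variables $x_{s+1},\dots,x_n$, with roots at depth one. Its depth is at most $k$. The forest variables in any constraint form a clique, so they lie on one path from a root.

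Let $\mathcal F_k$ be the set of slack functions of $P$. For $d=k,\dots,1$, define $\mathcal F_{d-1}$ as follows.

- Keep the functions of $\mathcal F_d$ that involve no variable of depth $d$.
- For each variable $x_j$ of depth $d$, rescale the functions involving it to the form $x_j-\alpha$, and call these $\alpha$ the *levels* of $x_j$. Add the difference of each pair of levels.

By induction, the forest variables in a member of $\mathcal F_d$ have depth at most $d$ and lie on one path from a root. Hence $\mathcal F_0$ is a family on $\mathbb R^s$. Moreover, $|\mathcal F_{d-1}|\le|\mathcal F_d|^2$.

Fix $\mathbf x\in P$. Suppose that the coordinates of $\mathbf y$ of depth less than $d$, together with its first $s$ coordinates, conform to $\mathbf x$ for $\mathcal F_{d-1}$. For $x_j$ of depth $d$, choose levels $\alpha,\alpha'$ whose values at $\mathbf x$ are nearest to $x_j$ subject to $\alpha(\mathbf x)\le x_j\le\alpha'(\mathbf x)$. They exist because the bounds are levels. Write $x_j=(1-\mu)\alpha(\mathbf x)+\mu\alpha'(\mathbf x)$ with $\mu\in[0,1]$, and set

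$$y_j=(1-\mu)\alpha(\mathbf y)+\mu\alpha'(\mathbf y).$$

If a level $\beta$ satisfies $\beta(\mathbf x)\le x_j$, then $\beta\le\alpha\le\alpha'$ holds at $\mathbf x$. It therefore holds at $\mathbf y$, and $\beta(\mathbf y)\le y_j$. The case $\beta(\mathbf x)\ge x_j$ is symmetric. So the extended point conforms to $\mathbf x$ for $\mathcal F_d$.

Composing these affine extensions for $d=1,\dots,k$ gives a map satisfying (1) for $\mathcal F_0$. $\square$

### 2.4 The Lower Bound

In this section, $(T_c)_{c\in\mathbb R}$ and the base point $o$ are of one of two kinds:

$$T_c(u)=u+c,\quad o=0,\qquad\text{or}\qquad T_c(u)=\omega+e^c(u-\omega),\quad o=\omega+1.$$

In both cases $T_cT_{c'}=T_{c+c'}$, the function $c\mapsto T_c(o)$ is strictly increasing, and

$$T_c(u)\,T_{-c}(v)-uv\ \text{ is affine in }(u,v). \tag{2}$$

Let $\delta>0$, and let $c_1,\dots,c_r$ satisfy

$$c_j-\sum_{i>j}c_i\ge\delta\qquad(j=1,\dots,r). \tag{3}$$

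Put $\theta^\pm=T_{\pm\delta}(o)$. The *folding chain* on $(u_0,v_0)$ with parameters $c_j$ is the polytope defined by $u_r=v_r=o$ and, for $j=1,\dots,r$,

$$
\begin{gathered}
U_j=T_{c_j}(u_j),\qquad V_j=T_{-c_j}(v_j),\qquad V_j\le\theta^-,\qquad U_j\ge\theta^+,\\
V_j\le u_{j-1}\le U_j,\qquad V_j\le v_{j-1}\le U_j .
\end{gathered}\tag{4}
$$

It is bounded, by downward induction on $j$.

**Lemma 5** *There is an affine function $\ell$ such that $u_0v_0+\ell\ge0$ on the folding chain. Equality holds at exactly $2^r$ points. They are indexed by $\sigma\in\{\pm1\}^r$ and given by*

$$t_r=0,\qquad t_{j-1}=\sigma_j(t_j+c_j),\qquad u_j=T_{t_j}(o),\qquad v_j=T_{-t_j}(o). \tag{5}$$

*At such a point, $t_0=\sum_j\varepsilon_jc_j$, where $\varepsilon_j=\sigma_1\cdots\sigma_j$.*

*Proof* Set

$$\Delta_j=(u_{j-1}-o)(v_{j-1}-o)-(U_j-o)(V_j-o).$$

Since $V_j<o<U_j$, the function $(u-o)(v-o)$ attains its minimum over $[V_j,U_j]^2$ exactly at $(U_j,V_j)$ and $(V_j,U_j)$. Hence $\Delta_j\ge0$, with equality exactly when $(u_{j-1},v_{j-1})$ is one of these corners.

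By (2), $\Delta_j$ equals $u_{j-1}v_{j-1}-u_jv_j$ plus an affine function. The sum telescopes, so $\sum_j\Delta_j=u_0v_0+\ell$ with $\ell$ affine.

At a point of equality, put $\sigma_j=1$ for the first corner and $\sigma_j=-1$ for the second. Downward induction gives (5).

Conversely, (5) implies $|t_j|\le\sum_{i>j}c_i$. By (3), $t_j+c_j\ge\delta$, so the point satisfies (4), and all $\Delta_j$ vanish. The formula for $t_0$ follows by expanding the recursion. $\square$

Two chains on the same product can encode binary equations. Call $d_1,\dots,d_N$ a *ladder* if $d_1>0$ and $d_{i+1}\ge100\,d_i$ for all $i$.

**Lemma 6** *Let $Y\subseteq\{\pm1\}^p$ be the solution set of $k$ equations $\sum_ia_{li}y_i=b_l$, with integer data satisfying $|b_l|+\sum_i|a_{li}|\le6$. Take a ladder of length $N=k+3p$. There are a nonempty polytope $Q$ and an affine function $\ell$ with the following properties.*

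1. *$Q$ has $O(N)$ variables and constraints. The constraints are bounds, dominance constraints, and equations $v=T_c(u)$. The maps in these equations are compositions of the maps $T_{\pm d_i}$, with $O(N)$ factors in total.*
2. *The minimum of $2x_1x_2+\ell$ over $Q$ is nonnegative, and it is zero if and only if $Y\neq\emptyset$.*
3. *$\operatorname{conv}Y$ is an affine image of an affine section of $\mathcal H(Q)$.*

*Proof* Put $r=2p$ and $K=k+p$. Let $A\varepsilon=0$ be the system of $K$ equations

$$\varepsilon_{2i-1}-\varepsilon_1=0\quad(i\le p),\qquad \sum_ia_{li}\varepsilon_{2i}-b_l\varepsilon_1=0\quad(l\le k).$$

Every row of $A$ has $1$-norm at most $6$. In the notation of Lemma 5, a sign vector solving this system has $\sigma_{2i}=\varepsilon_{2i-1}\varepsilon_{2i}=\varepsilon_1\varepsilon_{2i}$. Thus the vectors $(\sigma_2,\sigma_4,\dots,\sigma_{2p})$ arising from solutions are exactly the elements of $Y$.

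Define

$$c_j=d_{N+1-j},\qquad w_j=\sum_{l\le K}A_{lj}d_l,\qquad c'_j=c_j+w_j .$$

Since $c_r=d_{K+1}$, the ladder property gives

$$c_j-\sum_{i>j}c_i\ge0.9\,c_r,\qquad \sum_j|w_j|\le6\sum_{l\le K}d_l<0.1\,c_r. \tag{6}$$

Both sequences therefore satisfy (3) with $\delta=c_r/2$. Form two folding chains, with parameters $c_j$ and $c_j'$, that share $(u_0,v_0)=(x_1,x_2)$ and no other variable. They are jointly feasible: take a point (5) of each chain and replace $(u_0,v_0)$ by $(o,o)$.

Adding the two inequalities of Lemma 5 gives $2x_1x_2+\ell\ge0$. Its points of equality correspond to pairs of sign vectors with

$$\sum_j(\varepsilon_j-\varepsilon'_j)c_j=\sum_j\varepsilon'_jw_j .$$

If $\varepsilon\ne\varepsilon'$, the first part of (6) shows that the left side has absolute value at least $1.8\,c_r$, contradicting the second part. So $\varepsilon=\varepsilon'$, and the condition becomes $\sum_l(A\varepsilon)_ld_l=0$. The numbers $(A\varepsilon)_l$ are integers of absolute value at most $6$. By the ladder property, the condition is equivalent to $A\varepsilon=0$. This proves property 2.

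It remains to read the signs by an affine map. Let $M$ bound all chain variables from above. For each even $j$ and each $\theta\in\{\theta^-,\theta^+\}$, attach to the first chain two variables $h_{j\theta},h'_{j\theta}\in[\theta,M]$ with

$$h_{j\theta}\ge u_{j-1},\qquad h'_{j\theta}\ge v_{j-1}.$$

This defines $Q$ and does not affect property 2.

The section $\mathcal H(Q)\cap\{2z+\ell=0\}$ is a face, generated by the points of equality. At each of them, $\{u_{j-1},v_{j-1}\}=\{U_j,V_j\}$ and $V_j\le\theta\le U_j$. Therefore

$$h_{j\theta}+h'_{j\theta}\ge U_j+\theta$$

is valid on this face. Setting all these inequalities to equality selects the generators with $h_{j\theta}=\max\{u_{j-1},\theta\}$ and $h'_{j\theta}=\max\{v_{j-1},\theta\}$. There is one for each sign solution of $A\varepsilon=0$, and it satisfies

$$\sigma_j=1-2\,\frac{h_{j\theta^+}-h_{j\theta^-}}{\theta^+-\theta^-}\qquad(j\text{ even}).$$

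This proves property 3.

Finally, $T_{\pm c_j}$ has one factor and $T_{\pm c'_j}$ has $1+\sum_l|A_{lj}|$ factors. The total is $O(r+K)$, which proves property 1. $\square$

Every set of templates that is not tame supplies ladders. If $\Gamma$ contains a template with three or more variables, choose one. Fixing all but two of its variables by bounds produces $a_1u_1+a_2u_2\le b'$ for any real $b'$, at the cost of a constant number of variables per use. In the next two lemmas, these derived templates are counted as members of $\Gamma$.

**Lemma 7** *If $\Gamma$ is not tame, there is a family $(T_c)$ of one of the two kinds with the following property. For every $N$, there is a ladder $d_1,\dots,d_N$ such that each $T_{d_i}$ is a word of length $O(N)$.*

*Proof* There are three cases.

*Some template has three or more variables.* The derived maps share a slope and have arbitrary intercepts. Every translation is thus a word $g\circ h^{-1}$. Take $d_i=100^i$.

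*Condition 1 holds and condition 3 fails.* Some $g\in\mathcal G$ has slope different from $\pm1$, and some $h\in\mathcal G$ moves the unique fixed point of $g$. These maps do not commute. Their commutator, or its inverse, is therefore a translation $T_\tau$ with $\tau>0$. A suitable even power $f$ of $g$ or $g^{-1}$ has slope $\lambda\ge100$. Since

$$f^{\,i}\circ T_\tau\circ f^{-i}=T_{\lambda^i\tau},$$

we may take $d_i=\lambda^i\tau$.

*Conditions 1 and 3 hold and $\mathcal G$ is infinite.* Keep infinitely many maps whose slopes have the same sign. If all slopes are $\pm1$, let $D$ be the set of their intercepts, and use translations. Otherwise, let $D$ be the set of logarithms of their absolute slopes, and use dilations about the common fixed point $\omega$.

In both situations $D$ is infinite, and $T_{d-d'}$ is a word of length two for all $d,d'\in D$. An infinite set of reals has positive differences that are arbitrarily large or arbitrarily small. Its differences thus contain ladders of every length. $\square$

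**Lemma 8** *Let $\Gamma$ not be tame, and let $Q$ be the polytope of Lemma 6, built from the ladder of Lemma 7. Then $Q$ is a coordinate projection of a face $F$ of a $\Gamma$-polytope $P$ with $O(N^2)$ variables and inequalities.*

*Proof* Introduce a variable for each intermediate value of each word. The equations of $Q$ become $O(N^2)$ equations $v=g(u)$ with $g\in\mathcal G$.

For a dominance constraint between $u$ and $v$, take a two-variable template with boundary map $g$. Introduce $w$, impose $w=g(u)$, and apply the template to $(v,w)$. This compares $g(u)$ with $g(v)$, so it expresses one of $u\le v$ and $v\le u$. Exchanging the roles of $u$ and $v$ expresses the other.

Supply any missing bounds, wide enough to be redundant. Then relax each equation $v=g(u)$ to a template inequality with that boundary. The result is a $\Gamma$-polytope $P$. Let $F$ be the face on which all the relaxed inequalities are tight. $\square$

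### 2.5 The Classification

The main result combines the two constructions.

**Theorem 1** *Fix any set $\Gamma$ of templates. All constants, including the degree of the polynomial, may depend on $\Gamma$.*

1. *If $\Gamma$ is tame, then for every $\Gamma$-polytope $P\subset\mathbb R^n$, the hull $\mathcal H(P)$ has a second-order cone lift of size polynomial in $n$.*
2. *If $\Gamma$ is not tame, then for every large $n$ there is a $\Gamma$-polytope $P\subset\mathbb R^n$, with $O(n)$ inequalities, such that every semidefinite lift of $\mathcal H(P)$ has size $2^{\Omega(n^{1/26})}$.*

*Proof* A tame set gives $O(n^2)$ distinct inequalities, up to scaling. Part 1 follows from Lemma 3 and Corollary 1.

For part 2, let $Y$ be the set of sign solutions of

$$y_i+y_j-2y_{ij}-y'_{ij}=1\qquad(1\le i<j\le\nu). \tag{7}$$

In the binary variables $b=(1+y)/2$, these equations read $b_i+b_j=2b_{ij}+b'_{ij}$. Every choice of $b_1,\dots,b_\nu$ extends to exactly one solution, and that solution has $b_{ij}=b_ib_j$. So $\mathrm{COR}_\nu$ is an affine image of $\operatorname{conv}Y$.

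Apply Lemmas 6–8 with $N=O(\nu^2)$. The hull $\mathcal H(F)$ is an affine section of $\mathcal H(P)$, and it projects onto $\mathcal H(Q)$. By Lemma 6, a semidefinite lift of $\mathcal H(P)$ yields one of $\mathrm{COR}_\nu$ of the same size.

The polytope $P$ has $O(\nu^4)$ variables and inequalities. Choose $\nu=\Theta(n^{1/4})$, pad with fixed variables, and apply Lemma 1. $\square$

*Remark 1* For pure dominance constraints, the family in Lemma 3 cuts the plane along the diagonal and along the horizontal and vertical lines at the bounds. There are $O(n^2)$ cells, and the two-dimensional ones are rectangles and right triangles. The McCormick inequalities and the inequality of [16] thus generate the exact hull for any partial order and any bounds.

*Remark 2* For tame $\Gamma$, the joint hull of up to three products has a semidefinite lift of polynomial size. Apply Lemmas 2 and 3 with $s\le6$. On a face of a cell of dimension at least four, some direction keeps the first factor of every product constant, and all products are affine along it. Faces of dimension at most three therefore generate the hull over the cell. Triangulate them, and use the $4\times4$ doubly nonnegative description of quadratic hulls over simplices with at most four vertices [2].

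One may instead allow arbitrary inequalities and restrict where they occur.

**Theorem 2** *Fix a class of graphs closed under taking subgraphs, and consider all polytopes whose constraint graph belongs to it.*

1. *If the class omits some path, then $\mathcal H(P)$ always has a second-order cone lift of size polynomial in $m$.*
2. *Otherwise, for infinitely many $n$, there is such a polytope in $\mathbb R^n$ with $m=O(n)$ for which every semidefinite lift of $\mathcal H(P)$ has size $2^{\Omega(n^{1/13})}$.*

*Proof* Part 1 follows from Lemma 4 and Corollary 1.

For part 2, take the two chains of Lemma 6, with translations and $d_i=100^i$, and omit the variables $h,h'$. Add the equations $v_j=-u_j$ in both chains, including $x_2=-x_1$. They hold at every point (5), so the points of equality do not change.

After eliminating $v_j,U_j,V_j$ for $j\ge1$, each chain consists of bounds and the constraints $|u_{j-1}|\le u_j+c_j$, with $c'_j$ in place of $c_j$ in the second chain. Write the first of these constraints with $x_1$ in one chain and with $x_2$ in the other. The constraint graph is then a path on $4p+2$ vertices.

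At a point of equality, the odd entries of $\varepsilon$ agree, and (5) gives

$$u_{2i-1}=\sum_{l\ge i}\sigma_{2l}\,c_{2l}+\sum_{l>i}c_{2l-1}\qquad(i=1,\dots,p).$$

This triangular system recovers $(\sigma_{2l})_l$ affinely. Thus a face of the hull maps onto $\operatorname{conv}Y$. Use (7), for which $p=\nu^2$, and Lemma 1. $\square$

## 3 Computational Impact

The same boundary governs running time. All data in this section are rational.

**Theorem 3** *Fix a finite set $\Gamma$ of rational templates.*

1. *If $\Gamma$ is tame and $s$ is fixed, then $q(x_1,\dots,x_s)+\mathbf c^\top\mathbf x$ can be minimized exactly over $\Gamma$-polytopes in polynomial time, for every quadratic $q$.*
2. *If $\Gamma$ is not tame, it is NP-hard to decide whether $x_1x_2+\mathbf c^\top\mathbf x\le\beta$ has a solution in a given $\Gamma$-polytope.*

*Proof* For part 1, the family of Lemma 3 and its cells can be listed in polynomial time, since $s$ is fixed. Let

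$$v(\xi)=\min\{\mathbf c^\top\mathbf x\mid\mathbf x\in P,\ \pi\mathbf x=\xi\}.$$

This function is convex. Take $\psi$ from (1) for a minimizer at $\xi$. Then $v\le\mathbf c^\top\psi$ on $C(\xi)$, with equality at the relative interior point $\xi$. Hence $v$ is affine on $C(\xi)$, and linear programs at the vertices of the cell determine it.

It remains to minimize the quadratic $q+v$ on each cell. A minimizer lying in a face of least dimension is the unique stationary point on the affine hull of that face. Indeed, a line of stationary points would lead to a minimizer in a smaller face. Enumerating the faces and solving their stationarity equations takes polynomial time in fixed dimension.

For part 2, we reduce from positive 1-in-3 SAT, which is NP-complete [26]. Its clauses are equations $y_i+y_j+y_k=-1$. Only the first two cases of Lemma 7 can occur, and they give rational data of polynomial length. So $P$, $F$ and $\phi=2x_1x_2+\ell$ are computable in polynomial time. The instance is satisfiable if and only if $\min_F\phi\le0$.

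Let $\rho$ be the sum of the slacks of the inequalities defining $F$. Standard bounds on vertex sizes give a rational $\eta>0$, computable in polynomial time, such that $\rho\ge\eta$ at every vertex outside $F$. Each $\mathbf x\in P$ can thus be written as $(1-\mu)\mathbf x'+\mu\mathbf x''$, with $\mathbf x'\in F$, $\mathbf x''\in P$ and $0\le\mu\le\rho(\mathbf x)/\eta$.

From the bounding box, compute an upper bound $D$ on the diameter of $P$ and a Lipschitz constant $L$ for $\phi$. Then $\phi(\mathbf x)+(LD/\eta)\rho(\mathbf x)\ge\phi(\mathbf x')$. Consequently,

$$\min_P\big(\phi+(LD/\eta)\rho\big)=\min_F\phi .$$

Dividing by two gives an objective of the required form. $\square$

*Remark 3* With translations and $d_i=100^i$, the polytope $Q$ is itself defined by bounds and difference constraints $x_i-x_j\le d$ with integer $d$. A totally unimodular constraint matrix therefore prevents neither NP-hardness nor lifts of size $2^{n^{\Omega(1)}}$.

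The restriction to fixed $s$ is needed even for the most direct extension of [16], in which $z_i=x_ix_{i+1}$ and $x_i\le x_{i+1}$ along a chain. Without the dominance constraints, the McCormick inequalities describe this hull [23]. On a box, minimization remains polynomial even when squares are added [10].

**Theorem 4** *Given positive integers $c_i$ and integers $b_i,\beta$, it is strongly NP-hard to decide whether*

$$\min\Big\{\sum_{i<n}c_ix_ix_{i+1}+\sum_{i\le n}b_ix_i\ \Big|\ 0\le x_1\le\dots\le x_n\le1\Big\}\le\beta .$$

*Proof* We reduce from Exact Cover by 3-Sets, using its usual encoding by primes [13]. Assign the first $k$ primes $\rho_1,\dots,\rho_k$ to the ground elements. For each of the $p$ sets, let $R_j\ge30$ be the product of its three primes. An exact cover exists if and only if a subfamily of the $R_j$ has product $\rho_1\cdots\rho_k$.

We use $p+k$ consecutive stages, with centers $o_j=2j-1$. Stage $j\le p$ has variables $u_j\le v_j\le w_j$, and stage $j>p$ has variables $u_j\le w_j$. In this order, all variables form one nondecreasing chain in $[0,2(p+k)]$. Call $o_j-u_j$ the *input* of stage $j$, and $w_j-o_j$ its *output*.

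For $j\le p$, put $a=1/(R_j+1)$. Omitting the stage index, define

$$
\begin{aligned}
\phi_j&=\big(au+(1-a)v-o\big)^2+\Big(\frac{v+w}2-o\Big)^2-(v-o)^2\\
&=\Big(v-o-a(v-u)+\frac{w-v}2\Big)^2+a(v-u)(w-v).
\end{aligned}
$$

The second line shows that $\phi_j\ge0$ on the chain. It vanishes exactly when $v=u$ and the output equals the input, or when $v=w$ and the output equals the input divided by $R_j$.

The first line shows that $\phi_j$ has no term $uw$, and that the coefficients of $u^2,uv,v^2,vw,w^2$ are positive. That of $v^2$ is $(1-a)^2-3/4$, which is positive because $R_j\ge30$.

Let $\Psi$ be the sum of the functions $4(R_j+1)^2\phi_j$ and the squared residuals of the following equations:

- the output of stage $p+i$ is $\rho_i$ times its input;
- the input of each stage after the first equals the preceding output;
- the first input and the last output equal $1$.

Then $\Psi\ge0$ on the chain, and a zero yields an exact cover. Conversely, an exact cover gives inputs and outputs in $(0,1]$. The variables of stage $j$ are then ordered and lie in $[o_j-1,o_j+1]$, so they define a feasible zero.

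Rescale the interval to $[0,1]$ and rename the variables $y_1\le y_2\le\cdots$. We obtain

$$\Psi(\mathbf y)=\sum_i\alpha_iy_i^2+\sum_i\gamma_iy_iy_{i+1}+\ell(\mathbf y),$$

with $\ell$ affine and all $\alpha_i,\gamma_i>0$. All coefficients are integers bounded by a polynomial in $p+k$.

Finally, insert a variable $y_i'$ directly after each $y_i$ in the chain, and consider

$$\sum_i\alpha_iy_iy_i'+\sum_i\gamma_iy_i'y_{i+1}+\ell(\mathbf y).$$

Since $0\le y_i\le y_i'$, this function is at least $\Psi(\mathbf y)$, with equality when $\mathbf y'=\mathbf y$. Its minimum is therefore at most zero exactly when an exact cover exists. Moving the constant term into $\beta$ gives the stated form. $\square$

## 4 Conclusion

For constraint classes defined by templates, tameness is exactly the condition under which the hull of one product has polynomial-size semidefinite lifts. When it holds, perspective functions and second-order cones already suffice. Dominance constraints can thus be absorbed in any number, together with finitely many fixed shifts or finitely many fixed positive scalings. Allowing both a nontrivial shift and a nontrivial positive scaling destroys this property.

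The lower bounds concern exact hulls and exact minimization. They do not exclude approximation at a cost polynomial in the inverse of the tolerance, which is available for a fixed number of negative eigenvalues [27]. We have not tried to optimize the exponents in Theorems 1 and 2.
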